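\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE A Short Convergence Proof for\\ Safe Zeroth-Order Optimization Using Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The SZO-LP method of Guo, Wang, Jiang, Kamgarpour and Ferrari-Trecate minimizes a black-box function under black-box constraints while sampling only feasible points. Its convergence theorem says that an accumulation point with linearly independent active constraint gradients is the primal of a KKT pair. We give a short, self-contained proof. Near a point that fails the Fritz John conditions, the next move of the method lowers the objective by a fixed amount, so the iterates cannot accumulate there. The argument needs neither the convergence of the tightening constants nor a comparison between linear programs with different tightening constants.
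\end{abstract}

\section{Introduction}

When a physical system is optimized by experiment, the objective and the constraints are known only through samples, and an infeasible sample can do damage. Safe zeroth-order methods are designed for this situation. They include SafeOpt \cite{sui}, the log-barrier method LB-SGD \cite{usmanova}, and SZO-QQ \cite{szoqq}, which works with quadratic inner approximations of the feasible set.

Guo et al.\ \cite{szolp} introduced SZO-LP, whose subproblems are small linear programs. A tightening constant $\epsilon_k$, which the method can double or halve, sets the gradient accuracy, the near-active constraints and the step length. The main result \cite[Theorem 3]{szolp} is that an accumulation point satisfying the Linear Independence Constraint Qualification (LICQ) is the primal of a KKT pair. The original proof is the only one we know of. Beyond estimates for a single step, it has three parts. The first compares linear programs with different tightening constants \cite[Proposition 1]{szolp}. The second proves $\epsilon_k\to0$ by examining the accumulation points of $\{\epsilon_k\}$ \cite[Theorem 2]{szolp}. The third builds a descent direction by two projection arguments and a correction, and uses it to contradict $\epsilon_k\to0$ \cite[Appendix C]{szolp}.

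SZO-LP is a relative of Zoutendijk's methods of feasible directions \cite{zoutendijk}. For such methods, Polak \cite{polak69,polak71} developed a general principle: a descent method cannot accumulate at a point near which it makes a uniform decrease. We borrow this principle, together with the classical use of Gordan's alternative \cite{gordan} to obtain multipliers. In the derivative-free setting, the closest recent work is by Larson, Menickelly and Zebiane \cite{larson}. They prove that the limit points of a trust-region feasible-direction method are Fritz John points, after showing that small radii give accepted steps near any other feasible point. Their method has different subproblems and resets its radius after accepted steps, so their theorem does not cover SZO-LP.

This paper makes the following contributions:
\begin{itemize}
\item We observe that the doubling test lets Polak's principle apply directly to SZO-LP. The theorem then follows from examining one move. The first two parts of the original proof are not needed, and the direction in the third comes from a single nearest-point argument.
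\item We prove all the single-step estimates used, including the two that \cite{szolp} quotes from other papers.
\item With no extra work, we obtain that every accumulation point is a Fritz John point, whether or not it satisfies LICQ.
\end{itemize}

\textit{Notations:} The Euclidean norm is $\|\cdot\|$, and $\|s\|\le\|s\|_1$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. We write $\mathcal B_r(x)$ for the closed ball of radius $r$ about $x$, $[x,y]$ for the segment from $x$ to $y$, and $\mathbb Z_i^j=\{i,\dots,j\}$. Results of \cite{szolp} are numbered as in its arXiv version.

\section{Problem Formulation}

The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\Omega}f_0(x),\qquad \Omega:=\{x\in\mathbb R^d: f_i(x)\le0,\ i\in\mathbb Z_1^m\}.
\end{equation}
A point is \emph{strictly feasible} if all $m$ inequalities are strict. The assumptions are those of \cite{szolp}.

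\begin{assumption}\label{ass:smooth}
For each $i\in\mathbb Z_0^m$, the function $f_i:\mathbb R^d\to\mathbb R$ is of class $C^1$, and constants $L_i,M_i>0$ are given with
\[
|f_i(x)-f_i(y)|\le L_i\|x-y\|,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|\le M_i\|x-y\|\qquad(x,y\in\Omega).
\]
\end{assumption}

\begin{assumption}\label{ass:start}
The starting point $x_0$ is strictly feasible.
\end{assumption}

\begin{assumption}\label{ass:bounded}
The set $\{x\in\Omega:f_0(x)\le f_0(x_0)\}$ is bounded.
\end{assumption}

In \cite{szolp}, $L_i$ and $M_i$ must also exceed the best possible constants, which we do not need. We put $L_{\max}:=\max_{i\ge1}L_i$ and $M_{\max}:=\max_{i\ge0}M_i$. The second maximum is printed over $i\ge1$ in \cite{szolp}, but the proofs there apply it to $f_0$ as well. Section~\ref{sec:example} shows that the theorem is false if $M_0$ is left out.

\begin{definition}\label{def:kkt}
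A point $x\in\Omega$ is a \emph{Fritz John point} if there are $\mu_0,\dots,\mu_m\ge0$, not all zero, with
\begin{equation}\label{eq:fj}
\sum_{i=0}^m\mu_i\nabla f_i(x)=0,\qquad \mu_if_i(x)=0\quad(i\in\mathbb Z_1^m).
\end{equation}
If this holds with $\mu_0=1$, then $x$ and $\lambda=(\mu_1,\dots,\mu_m)$ form a \emph{KKT pair} with \emph{primal} $x$.
\end{definition}

\section{Algorithm: SZO-LP}

This section recalls the method of \cite{szolp}. Only the notation is changed.

\subsection{Gradient estimation and local feasible set construction}

For a strictly feasible $x$ and $\epsilon>0$, the estimate of $\nabla f_i(x)$ is
\[
g_i(x,\epsilon):=\sum_{j=1}^d\frac{f_i(x+\nu e_j)-f_i(x)}{\nu}\,e_j,
\]
where
\[
\nu:=\min\Big\{\frac{l(x)}{\sqrt d},\frac{2\epsilon}{\sqrt d\,M_{\max}}\Big\},\qquad
l(x):=\min_{i\in\mathbb Z_1^m}\frac{-f_i(x)}{L_{\max}}.
\]

\begin{lemma}\label{lem:gradient}
Under Assumption~\ref{ass:smooth}, the samples $x+\nu e_j$ are feasible, and
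\[
\|g_i(x,\epsilon)-\nabla f_i(x)\|\le\min\{\epsilon,\ M_i\,l(x)/2\}\qquad(i\in\mathbb Z_0^m).
\]
\end{lemma}
This is the usual forward-difference bound (see \cite{berahas}), and Appendix~\ref{app:gradient} proves it. The local feasible set at $x$, introduced in \cite{szoqq}, is
\[
\mathcal S(x,\epsilon):=\big\{y: f_i(x)+g_i(x,\epsilon)^\top(y-x)+2M_i\|y-x\|^2\le0,\ i\in\mathbb Z_1^m\big\}.
\]
It is compact and convex, and it contains $x$.

\subsection{The iteration}

Let $\mathcal A(x,\epsilon):=\{i\in\mathbb Z_1^m:f_i(x)\ge-2\epsilon\}$ index the near-active constraints. The routine $\mathtt{LP}(x,\epsilon)$ returns a solution, if there is one, of
\[
\min_{\|s\|_1\le1}\ g_0(x,\epsilon)^\top s\quad\text{subject to}\quad g_i(x,\epsilon)^\top s\le-2\epsilon\quad(i\in\mathcal A(x,\epsilon)).
\]
Call $\epsilon$ \emph{admissible at $x$} if this program is feasible with value at most $-2\epsilon$. Equivalently, some $s$ satisfies
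\begin{equation}\label{eq:admissible}
\|s\|_1\le1,\qquad g_i(x,\epsilon)^\top s\le-2\epsilon\quad\text{for all }i\in\{0\}\cup\mathcal A(x,\epsilon).
\end{equation}
Lines 4 and 8 of \cite[Algorithm 1]{szolp} test exactly whether $2\epsilon_k$ and $\epsilon_k$, respectively, are admissible at $x_k$. The convergence theorem concerns the stopping threshold $\epsilon_{\min}=0$, for which the method is Algorithm~\ref{alg}. Its default step length is
\[
\gamma(\epsilon):=\frac{\epsilon}{4(M_{\max}+L_{\max})}.
\]

\begin{algorithm}[htbp]
\caption{SZO-LP \cite{szolp} with $\epsilon_{\min}=0$}\label{alg}
\textbf{Input:} $\epsilon_0>0$, $K_{\mathrm{switch}}$, strictly feasible $x_0$
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\If{$2\epsilon_k$ is admissible at $x_k$}\Comment{\emph{doubling}}
\State $x_{k+1}\gets x_k$, $\epsilon_{k+1}\gets2\epsilon_k$
\ElsIf{$\epsilon_k$ is admissible at $x_k$}\Comment{\emph{move}}
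\State $s_k\gets\mathtt{LP}(x_k,\epsilon_k)$, $\alpha_k\gets\gamma(\epsilon_k)$
\If{$k<K_{\mathrm{switch}}$}
\State $\beta_k\gets\max\{\beta\ge0:x_k+\beta s_k\in\mathcal S(x_k,\epsilon_k)\}$
\State $\alpha_k\gets\argmin_{\alpha\in\{\beta_k,\gamma(\epsilon_k)\}}f_0(x_k+\alpha s_k)$
\EndIf
\State $x_{k+1}\gets x_k+\alpha_ks_k$, $\epsilon_{k+1}\gets\epsilon_k$
\Else\Comment{\emph{halving}}
\State $x_{k+1}\gets x_k$, $\epsilon_{k+1}\gets\epsilon_k/2$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence properties of the approach}

We first record that a move is safe and lowers the objective. Put $c:=1/(8(M_{\max}+L_{\max}))$.

\begin{lemma}\label{lem:move}
Under Assumption~\ref{ass:smooth}, if $x_k$ is strictly feasible and iteration $k$ is a move, then $x_{k+1}$ is strictly feasible and
\[
f_0(x_{k+1})\le f_0(x_k)-c\,\epsilon_k^2.
\]
\end{lemma}
The statement combines \cite[Lemma 2]{szolp} with \cite[Theorem 1]{szoqq}. Appendix~\ref{app:move} proves it directly from Taylor's inequality.

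Recall that LICQ holds at $x\in\Omega$ if the vectors $\nabla f_i(x)$, $i\in\mathcal A(x,0)$, are linearly independent. The last sentence of the following theorem is \cite[Theorem 3]{szolp}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:smooth}--\ref{ass:bounded}, the iterates of Algorithm~\ref{alg} have an accumulation point, and every accumulation point $x_c$ is a Fritz John point. If LICQ holds at $x_c$, then $(x_c,\lambda_c)$ is a KKT pair of \eqref{eq:problem} for some $\lambda_c\in\mathbb R^m_{\ge0}$.
\end{theorem}

\noindent\textbf{Proof.}
By Lemma~\ref{lem:move}, the iterates are strictly feasible and $f_0(x_k)$ is non-increasing. So an accumulation point exists by Assumption~\ref{ass:bounded}, and any accumulation point $x_c$ lies in $\Omega$ and satisfies
\begin{equation}\label{eq:floor}
f_0(x_k)\ge f_0(x_c)\quad\text{for all }k.
\end{equation}

Let $I:=\{0\}\cup\mathcal A(x_c,0)$, and let $p$ be the point of least norm in the convex hull of $\{\nabla f_i(x_c):i\in I\}$. It suffices to show that $p=0$. The convex weights, extended by zero, then satisfy \eqref{eq:fj}. Under LICQ we have $\mu_0>0$, and dividing by $\mu_0$ gives $\lambda_c$. Suppose therefore that $p\ne0$.

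\smallskip
\textit{Step 1: small constants are admissible near $x_c$.}
Minimality of $\|p\|$ gives $\nabla f_i(x_c)^\top p\ge\|p\|^2>0$ for $i\in I$. Put $s:=-p/\|p\|_1$. By continuity, there are $\delta,r>0$ such that, for all $x\in\mathcal B_r(x_c)$,
\[
\nabla f_i(x)^\top s\le-3\delta\quad(i\in I),\qquad f_i(x)<-2\delta\quad(i\in\mathbb Z_1^m\setminus I).
\]
Fix one iterate $x_k\in\mathcal B_r(x_c)$ with $f_0(x_k)<f_0(x_c)+c\delta^2/4$. For $0<\epsilon\le\delta$ we have $\mathcal A(x_k,\epsilon)\subset I$, and Lemma~\ref{lem:gradient} gives $g_i(x_k,\epsilon)^\top s\le-3\delta+\epsilon\le-2\epsilon$ for $i\in I$. Hence
\begin{equation}\label{eq:small}
\text{every }\epsilon\in(0,\delta]\text{ is admissible at }x_k.
\end{equation}

\textit{Step 2: the algorithm moves from $x_k$.}
A halving is never followed directly by a doubling, because the constant tested for doubling is the one just rejected at the same point. So if no iteration $j\ge k$ were a move, the algorithm would either double forever or eventually halve forever. It cannot halve forever, by \eqref{eq:small}. It cannot double forever, because \eqref{eq:admissible} and Lemma~\ref{lem:gradient} give $2\epsilon\le\|g_0(x_k,\epsilon)\|\le\|\nabla f_0(x_k)\|+\epsilon$ for every admissible $\epsilon$.

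\smallskip
\textit{Step 3: this move goes below $f_0(x_c)$.}
Let $j\ge k$ be the first move, so that $x_j=x_k$. Since iteration $j$ is not a doubling, $2\epsilon_j$ is not admissible at $x_k$, and \eqref{eq:small} forces $2\epsilon_j>\delta$. By Lemma~\ref{lem:move},
\[
f_0(x_{j+1})\le f_0(x_k)-c\delta^2/4<f_0(x_c),
\]
which contradicts \eqref{eq:floor}.\hfill$\blacksquare$

\begin{remark}
Step 3 works whatever the value of $\epsilon_k$ on arrival at $x_k$. This is why the long-run behavior of $\{\epsilon_k\}$ plays no role. Likewise, the single direction $s$ certifies all of $(0,\delta]$ at once, so no two linear programs have to be compared.
\end{remark}

\begin{remark}
The proof uses less than the hypotheses of \cite{szolp}. LICQ serves only to exclude $\mu_0=0$. The weaker Mangasarian--Fromovitz condition, that some $y$ has $\nabla f_i(x_c)^\top y<0$ for all $i\in\mathcal A(x_c,0)$, does this too. Assumption~\ref{ass:bounded} serves only to produce an accumulation point. One may also take $K_{\mathrm{switch}}=\infty$, and $s_k$ may be any solution of \eqref{eq:admissible} at $(x_k,\epsilon_k)$.
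\end{remark}

\section{An example on the smoothness constant}\label{sec:example}

We show that no proof can work if $M_{\max}$ is taken over the constraints alone. Let $d=m=1$ and $f_1\equiv-1$, with $L_1=M_1=1$. Let
\[
f_0(x)=\begin{cases}16x^2,&|x|\le1,\\ 32|x|-16,&|x|>1,\end{cases}
\]
with $L_0=M_0=33$. Assumptions~\ref{ass:smooth}--\ref{ass:bounded} hold, and all four constants exceed the best possible ones. LICQ holds everywhere, since the constraint is never active.

Run the method with $M_{\max}=L_{\max}=1$, $K_{\mathrm{switch}}=0$, $\epsilon_0=1/4$ and $x_0=-15/64$. The constant $1/2$ is never admissible, because $\mathcal A(x,1/2)=\{1\}$ and $g_1=0$. For $\epsilon=1/4$ we have $\mathcal A(x,\epsilon)=\emptyset$, $\nu=1/2$, $\gamma(\epsilon)=1/32$, and $g_0(x,\epsilon)=32x+8$ on $[-1,1/2]$. This estimate equals $1/2$ at $-15/64$ and $-1/2$ at $-17/64$. Every iteration is therefore a move, and the iterates alternate between these two points. Neither is the primal of a KKT pair, since $f_0'$ vanishes only at $0$.

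\section{Conclusion}

The convergence theorem for SZO-LP rests on two facts. Near a feasible point that is not a Fritz John point, all small tightening constants are admissible. The method moves only when twice its current constant is not admissible. Together they force a fixed decrease of the objective near such a point, which rules it out as an accumulation point.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:gradient}}\label{app:gradient}

Assumption~\ref{ass:smooth} gives bounds only on $\Omega$, so we check that the segments we use stay there. On a ray from $x$, call the first point $z$ that is not strictly feasible, if there is one, the \emph{exit point}. By continuity, $[x,z]\subset\Omega$ and $f_i(z)=0$ for some $i\ge1$. For this $i$,
\begin{equation}\label{eq:exit}
0<l(x)\le-f_i(x)/L_{\max}\le\|z-x\|.
\end{equation}
Hence $\mathcal B_{l(x)}(x)\subset\Omega$, and this ball contains the segments $[x,x+\nu e_j]$.

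Whenever $[x,y]\subset\Omega$, integrating the gradient along the segment gives
\begin{equation}\label{eq:taylor}
|f_i(y)-f_i(x)-\nabla f_i(x)^\top(y-x)|\le\tfrac12M_i\|y-x\|^2\qquad(i\in\mathbb Z_0^m).
\end{equation}
With $y=x+\nu e_j$, this bounds each coordinate of $g_i(x,\epsilon)-\nabla f_i(x)$ in absolute value by $M_i\nu/2$. The norm is thus at most $\sqrt d\,M_i\nu/2\le\min\{\epsilon,M_il(x)/2\}$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:move}}\label{app:move}

Drop the index $k$ and write $\gamma=\gamma(\epsilon)$. Let $i\in\{0\}\cup\mathcal A(x,\epsilon)$. Since $s$ satisfies \eqref{eq:admissible}, Lemma~\ref{lem:gradient} gives $\nabla f_i(x)^\top s\le-\epsilon$. As $M_i\gamma\le\epsilon$, inequality \eqref{eq:taylor} yields
\begin{equation}\label{eq:descent}
f_i(x+ts)\le f_i(x)-\epsilon t/2\qquad\text{if }0<t\le\gamma\text{ and }[x,x+ts]\subset\Omega.
\end{equation}

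Suppose that the ray in direction $s$ has an exit point $z=x+ts$, and take $i\ge1$ with $f_i(z)=0$. We show that $z$ lies beyond both candidate steps.
\begin{itemize}
\item If $t\le\gamma$, then \eqref{eq:exit} gives $-f_i(x)\le L_{\max}\gamma\le2\epsilon$. So $i\in\mathcal A(x,\epsilon)$, and \eqref{eq:descent} gives $f_i(z)<0$, a contradiction.
\item If $\beta$ is computed and $t\le\beta$, then $z\in\mathcal S(x,\epsilon)$ by convexity. Put $\rho=\|z-x\|$. By Lemma~\ref{lem:gradient} and \eqref{eq:exit}, the error in $g_i(x,\epsilon)$ is at most $M_i\rho/2$. Then \eqref{eq:taylor} gives the contradiction
\[
f_i(z)\le f_i(x)+g_i(x,\epsilon)^\top(z-x)+M_i\rho^2\le-M_i\rho^2<0.
\]
\end{itemize}
The segments from $x$ to the candidate points are therefore strictly feasible. The choice of $\alpha$ and \eqref{eq:descent} with $i=0$, $t=\gamma$ now give
\[
f_0(x+\alpha s)\le f_0(x+\gamma s)\le f_0(x)-\epsilon\gamma/2=f_0(x)-c\,\epsilon^2.\tag*{$\blacksquare$}
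\]

\end{document}
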